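# Pilot Lookahead Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact lookahead sampling gives sequential Monte Carlo weights of small variance, at a cost exponential in the lookahead depth $\Delta$. Lin, Chen and Liu (2013) showed that $K$ random pilots come within $O(1/K)$ of this variance, with a constant that can also be exponential in $\Delta$. We determine what can be achieved uniformly in $\Delta$ on a finite state space $\mathcal A$. Let $v_k$ bound the effect on a one-step log-weight of changing all but the last $k$ states. If $\sum_k\sqrt k\,v_k<\infty$, we construct positive, unbiased weights that use $K$ model evaluations on average and have excess variance $o(1/K)$ at all depths. If $v_k$ decays like $\theta^k$, the excess is $K^{-1-\gamma}$ up to logarithms, where $\gamma=2\log(1/\theta)/\log|\mathcal A|$, and this exponent is optimal. If the series diverges, no unbiased scheme of bounded expected cost has bounded worst-case relative variance.

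*Key words and phrases:* Sequential Monte Carlo, lookahead sampling, pilot lookahead, long memory, minimax rate.

## 1. Introduction

Sequential Monte Carlo (SMC) builds weighted samples of a hidden path one state at a time. When the system has memory, the next $\Delta$ observations can be used to choose the current state. Chen, Wang and Liu (2000) did this by summing over all continuations of length $\Delta$. Wang, Chen and Guo (2002) replaced the sum, or its distant part, by random continuations called pilots.

Lin, Chen and Liu (2013), henceforth LCL, proved the basic variance comparisons for these methods. By their Propositions 2 and 3, exact lookahead has no larger weight variance than any trial distribution that ignores the future, or than weighting after the fact. By their Proposition 5, $K$ pilots exceed the exact variance by $O(1/K)$. That bound is for fixed $\Delta$. The pilots take at least $K\Delta$ evaluations of the model, and the constant can be exponential in $\Delta$.

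Bon and Lee (2025) extended variance ordering to filters with resampling, when the required integrals can be computed. Guarniero, Johansen and Lee (2017) and Heng et al. (2020) fit the lookahead function within a chosen family. Naesseth, Lindsten and Schön (2015) estimate intractable weights by an inner SMC run. For strongly mixing Markov models, the bound of Cérou, Del Moral and Guyader (2011) gives such a run a relative variance of order $\Delta^2/K$ for a large budget $K$. Markovic-Voronov et al. (2026) treat lookahead weights for language models, again with a Monte Carlo error inversely proportional to the number of pilots. We know of no earlier bound for unbiased lookahead weights with infinite memory that beats $1/K$ uniformly in the depth.

In this paper we obtain such bounds and find the exact memory condition under which they hold. Over the classes considered, $1/K$ is never the optimal rate. Either it can be improved, or the variance is unbounded in $\Delta$ for every scheme.

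Several ingredients have precedents. Regeneration under long memory goes back to Lalley (1986), Berbee (1987) and Comets, Fernández and Ferrari (2002). Keeping the unaffected part of a rejected sample is the randomness recycler of Fill and Huber (2000). Related exact samplers are due to Lee, Doucet and Łatuszyński (2014), Whiteley and Lee (2016) and Anand and Jerrum (2022). The square-root rule for randomizing expensive terms appears in Rhee and Glynn (2015). Correcting a deterministic approximation by simulation, and proving optimality with random signs, follows Bakhvalov (1959). Our other lower bound uses an orthogonality argument of O'Donnell and Servedio (2007).

Section 2 sets up the problem and Section 3 states the improved bounds. Section 4 constructs the pilots, Section 5 gives the lower bounds, and Section 6 treats an application. Proofs are collected in the Appendix.

## 2. Dynamic Systems and Pilot Schemes

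States take values in a set $\mathcal A$ of size $a\ge2$, and $\mathbf x_t=(x_0,\dots,x_t)$. The observations are fixed, and
$$\pi_t(\mathbf x_t)\propto\prod_{s=0}^t\varphi_s(\mathbf x_s),\qquad \varphi_s>0 .$$
In a state space model, $\varphi_s(\mathbf x_s)=g_s(x_s\mid\mathbf x_{s-1})f_s(y_s\mid\mathbf x_s)$. No Markov property is assumed.

A *memory profile* is a nonincreasing sequence $v=(v_k)_{k\ge0}$ of nonnegative numbers with $0<v_0<\infty$. A system has profile $v$ if, for all $0\le k\le s$,
$$\varphi_s(\mathbf x_s)\le e^{v_k}\varphi_s(\mathbf x_s')\quad\text{whenever the last $k$ states of $\mathbf x_s$ and $\mathbf x_s'$ agree.}\tag{1}$$
Put $\beta=\sum_{k\ge1}v_k$. Constants $c,C>0$ depend only on $a$, $v$ and, where it appears, $\theta$.

For a history $\mathbf x=\mathbf x_t$, the lookahead function is
$$H_n(\mathbf x)=\sum_{z\in\mathcal A^n}\prod_{s=1}^n\varphi_{t+s}(\mathbf x,z_{1:s}).$$
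Given a weighted sample $(\mathbf x_{t-1},w)$ with $Ew^2<\infty$, let
$$u_i=\frac{\pi_{t+\Delta}(\mathbf x_{t-1},i)}{\pi_{t-1}(\mathbf x_{t-1})}\propto\varphi_t(\mathbf x_{t-1},i)\,H_\Delta(\mathbf x_{t-1},i),\qquad i\in\mathcal A .$$
Exact lookahead draws $x_t=i$ with probability proportional to $u_i$ and assigns the weight $w^{\rm ex}=w\sum_iu_i$. Pilot lookahead substitutes an estimate of $H_\Delta$.

A *pilot scheme* is a randomized algorithm that is given $v,t,\Delta,\mathbf x$ and learns about the system only by evaluating factors $\varphi_s$ at paths of its choice. It returns $\widehat H\ge0$ whose mean is a positive multiple of $H_\Delta(\mathbf x)$. The multiple may depend on the system, $t$ and $\Delta$, but not on $\mathbf x$, so it cancels when weights are normalized. The *cost* is the expected number of evaluations. Define
$$\mathcal G(K)=\inf\ \sup\ \frac{\operatorname{var}\widehat H}{(E\widehat H)^2}.$$
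The supremum is over systems with profile $v$ and all $t,\Delta,\mathbf x$. The infimum is over schemes whose cost is at most $K$ on all these inputs.

Independent pilots give no finite bound on $\mathcal G$. Take $\mathcal A=\{-1,1\}$ and $\varphi_s=1+\zeta x_{s-1}$ with $0<\zeta<1$, so that $v_k=0$ for $k\ge2$. The pilot distribution $\pi_s(x_s\mid\mathbf x_{s-1})$ is uniform, and the average of $K$ pilots has relative variance $\{(1+\zeta^2)^{\Delta-1}-1\}/K$.

## 3. The Cost of Lookahead

Our main result is the following.

**Proposition 1.** *As $K\to\infty$:*

*(a) If $\sum_k\sqrt k\,v_k<\infty$, then $\mathcal G(K)=o(1/K)$.*

*(b) If $v_k=O(\theta^k)$ with $0<\theta<1$, then*
$$\mathcal G(K)=O\big(K^{-1-\gamma}(\log K)^{3+\gamma}\big),\qquad\gamma=\frac{2\log(1/\theta)}{\log a}.$$

*In both cases the scheme satisfies $\widehat H\ge c\,E\widehat H$ almost surely.*

To use a scheme in the LCL algorithm, run it independently for each $i\in\mathcal A$ and put $\widehat u_i=u_i\widehat H_i/E\widehat H_i$. Up to a common constant, this is $\varphi_t(\mathbf x_{t-1},i)\widehat H_i$. Draw $x_t$ from $\widehat q(i)\propto\widehat u_i$.

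Two weights are relevant. The auxiliary weight of LCL's Proposition 5 is $w^{\rm aux}=w\sum_i\widehat u_i$. The weight by which their Proposition 2 judges a trial distribution is $w^{\rm tr}=w\,u_{x_t}/\widehat q(x_t)$.

**Proposition 2.** *Suppose the scheme has relative variance at most $g$ and $\widehat H\ge c\,E\widehat H$. For any function $h$, write $h_i=h(\mathbf x_{t-1},i)$. Then*
$$0\le\operatorname{var}w^{\rm aux}-\operatorname{var}w^{\rm ex}\le g\,E(w^{\rm ex})^2,$$
$$0\le\operatorname{var}\Big(w\sum_i\widehat u_ih_i\Big)-\operatorname{var}\Big(w\sum_iu_ih_i\Big)\le g\,E\big[(w^{\rm ex})^2E_{\pi_{t+\Delta}}(h^2\mid\mathbf x_{t-1})\big],$$
$$0\le\operatorname{var}w^{\rm tr}-\operatorname{var}w^{\rm ex}\le (g/c)\,E(w^{\rm ex})^2 .$$

Thus both $O(1/K)$ terms in LCL's Proposition 5 can be replaced by the rates of Proposition 1. The factor $g$ does not depend on $\Delta$, and $K$ now counts single evaluations instead of whole pilots.

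## 4. Pilot Strategies

Assume $\sum_k\sqrt k\,v_k<\infty$. Assume also $\beta>0$, since otherwise $H_\Delta$ is constant. Fix a symbol $o$ and let $\mathbf o$ be the history consisting of $o$'s. We estimate $r_\Delta$, where
$$r_n=H_n(\mathbf x)/H_n(\mathbf o)\in[e^{-\beta},e^\beta].$$
Put $\psi_s(z_{1:s})=\varphi_{t+s}(\mathbf o,z_{1:s})$ and $\nu_n(z)\propto\prod_{s\le n}\psi_s(z_{1:s})$. Then
$$r_n=E_{\nu_n}\prod_{s=1}^n\frac{\varphi_{t+s}(\mathbf x,Z_{1:s})}{\psi_s(Z_{1:s})}.\tag{2}$$

### 4.1 Backtracking Pilots

We first generate a pilot $Z^{(n)}\sim\nu_n$ whose initial symbols can be found without completing it. Fix a block length $\ell$, chosen below, and put $\bar v_d=v_{d+1}+\dots+v_{d+\ell}$. Let $\psi_u^{[b]}$ denote $\psi_u$ evaluated after replacing the pilot symbols of index at most $b$ by $o$.

**Backtracking pilot.** Start from the empty path and repeat the following move until the length is $n$. Given $z_{1:s}$, put $s'=\min(s+\ell,n)$, $\Phi^{[b]}=\prod_{u=s+1}^{s'}\psi_u^{[b]}$ and $\Phi=\Phi^{[0]}$. Let $W_0,W_1,\dots$ be fresh uniform variables on $(0,1)$.

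- (Proposal.) Draw $z_{s+1:s'}$ with probability proportional to $\Phi^{[s]}$. To do so, try uniform blocks until a fresh uniform number falls below $e^{-\ell v_0}\Phi^{[s]}/\Phi^{[s']}$.
- (Test.) Put $B=e^{\bar v_0}\Phi^{[s]}$ and $V=\Phi+W_0B$. If $V>B$, the new path is $z_{1:s'}$.
- (Retreat.) Otherwise:
  - Let $\rho$ be the least $d\in\{1,\dots,s-1\}$ with $V>e^{\bar v_d}\Phi^{[s-d]}$, or $s$ if there is none.
  - For $u\le s$ put $V_u=W_{s-u+1}\psi_u$. Let $\rho_u$ be the least $k\in\{1,\dots,u-1\}$ with $V_u\le e^{-v_k}\psi_u^{[u-k]}$, or $u$ if there is none.
  - Call $b\ge0$ *admissible* if $\rho\le s-b$ and $\rho_u\le u-b$ for all $b<u\le s$. The new path is $z_{1:b}$ for the largest admissible $b$.

To find this $b$, start from $b=s-\rho$ and scan $u=s,s-1,\dots$ while $u>b$, replacing $b$ by $\min(b,u-\rho_u)$. Only the $\rho_u$ of discarded positions are computed.

The progress and cost of a move can be bounded from its random numbers alone. Let $G$ be the first proposal trial whose uniform number is below $e^{-2\ell v_0}$, and define
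$$D_0=\min\{d\ge1:e^{2\bar v_d}<1+W_0\},\qquad R_i=\min\{k\ge1:W_i\le e^{-2v_k}\},$$
$$D=\min\{d\ge D_0:R_i\le d-i+1\text{ for }1\le i\le d\},$$
$$\xi=\begin{cases}\ell,&W_0>1-e^{-2\beta},\\-D,&\text{otherwise,}\end{cases}\qquad\Gamma=\ell(G+D_0+2)+\sum_{i=1}^D(1+R_i).$$
Choose $\ell$ so that $E\xi\ge1$; the Appendix shows that this is possible. Let $(\xi_j,\Gamma_j)$ belong to move $j$. Put $S_j=\xi_1+\dots+\xi_j$ and $j^*=\min\{j:S_j\ge\Delta\}$. For $1\le d\le\Delta$, set
$$J_d=1+\max\{0\le j<j^*:S_j<d\},\qquad\tau_d=\Gamma_1+\dots+\Gamma_{J_d}.$$
The $\tau_d$ are nondecreasing in $d$ and are known before any evaluation is made.

**Proposition 3.** *Construct $Z^{(n)}$, $1\le n\le\Delta$, from common random numbers.*

*(i) $Z^{(n)}\sim\nu_n$.*

*(ii) For $d\le n$, the first $d$ symbols of $Z^{(n)}$ can be found with at most $\tau_d$ evaluations. If $\tau_d\le n$, they equal those of $Z^{(\Delta)}$.*

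*(iii) $d\le\tau_d\le C(d+\Lambda)$, where the law of $\Lambda$ depends only on $v$ and $E\Lambda^{1/2}<\infty$. If $v_k=O(\theta^k)$, then $\Lambda$ has an exponential moment.*

### 4.2 Pilots of Random Depth

Next we express (2) through a random number of initial symbols. For $d\ge0$ let
$$Q_d=\exp\Big(-\sum_{k>d}v_k\Big)\prod_{s=1}^{d\wedge n}\frac{\varphi_{t+s}(\mathbf x,Z^{(n)}_{1:s})}{\psi_s(Z^{(n)}_{1:s})}.$$
Draw $I\ge1$ independently with $P(I=d)=v_d/\beta$, and put
$$Y_n=e^{-\beta}+\frac{\beta}{v_I}(Q_I-Q_{I-1}),\qquad\tau=3\tau_{I\wedge\Delta},\qquad y_*=e^{-\beta}+2\beta e^\beta .$$

**Proposition 4.** *For $1\le n\le\Delta$, we have $0\le Y_n\le y_*$ and $EY_n=r_n$. Computing $Y_n$ takes at most $\tau$ evaluations, and $Y_n=Y_\Delta$ on $\{\tau\le n\}$. Moreover, $1\le\tau\le\bar\tau$, where the law of $\bar\tau$ depends only on $v$ and $E\bar\tau^{1/2}<\infty$. If $v_k=O(\theta^k)$, then $\bar\tau$ has an exponential moment.*

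The mean of $\tau$ need not stay bounded as $\Delta$ grows. But $\tau$ is known in advance, so we may run the pilot with probability $\tau^{-1/2}$ and multiply its output by $\tau^{1/2}$. Both the cost and the second moment are then controlled by $E\tau^{1/2}$. This is the origin of the square root in Proposition 1.

### 4.3 The Combined Scheme

To pass below $1/K$, we treat the first $M$ steps separately. Put $n=M\wedge\Delta$. There are two ways to form an estimate $X^0$ of $r_n$.

*Enumeration.* Tabulate all factors up to depth $n$ for the histories $\mathbf x$ and $\mathbf o$, and take $X^0=r_n$.

*Truncated memory.* Let $\widetilde\varphi_s$ be $\varphi_s$ with all but the last $L$ states replaced by $o$. Tabulate these factors up to depth $n$ for both histories. Backward recursion gives their sums $\widetilde H(\mathbf x),\widetilde H(\mathbf o)$ and lets us simulate the corresponding path laws $\widetilde\nu^{\mathbf x},\widetilde\nu^{\mathbf o}$ without further evaluations. Put
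$$\omega^{\mathbf x}(z)=\prod_{s\le n}\frac{\varphi_{t+s}(\mathbf x,z_{1:s})}{\widetilde\varphi_{t+s}(\mathbf x,z_{1:s})},\qquad\eta=Mv_L .$$
Draw $z\sim\widetilde\nu^{\mathbf x}$. Independently draw $z'\sim\nu_n$ by rejection from $\widetilde\nu^{\mathbf o}$, accepting with probability $e^{-\eta}\omega^{\mathbf o}(z')$. Let $X^0$ be the average of $\lceil K/M\rceil$ independent copies of
$$\frac{\widetilde H(\mathbf x)}{\widetilde H(\mathbf o)}\cdot\frac{\omega^{\mathbf x}(z)}{\omega^{\mathbf o}(z')}.\tag{3}$$

The correction from $r_M$ to $r_\Delta$ involves a subtraction. To keep the result positive we use Huber (2016, Theorem 1): for known $\lambda>1$ and a coin of unknown probability $p$ with $\lambda p\le1/2$, a Bernoulli$(\lambda p)$ variable can be generated with at most $19\lambda$ flips on average.

**Combined scheme.** Put $c_0=e^{-\beta-4}/2$.

- (Near future.) Compute $X^0$. If $\Delta\le M$, return it.
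- (Addition.) Draw $\tau$. If $\tau>M$, then with probability $\tau^{-1/2}$ compute $X^+=\tau^{1/2}Y_\Delta$. In all other cases set $X^+=0$.
- (Subtraction.) Define a coin by drawing $\tau$ afresh: it shows tails if $\tau\le M$, and otherwise shows heads with probability $Y_M/y_*$. Let $X^-$ be $c_0$ times the output of Huber's procedure with $\lambda=y_*/c_0$.
- (Output.) Return $\widehat H=X^0+\bar X^+-\bar X^-$, where each bar is an average of $K$ copies and all copies are independent.

Each draw of $\tau$ takes $O(\Delta)$ expected operations, none involving the model. With the parameters used in the Appendix, the total expected work is therefore $O(K\Delta)$ even when these operations are counted. This is the order of work for $K$ ordinary pilots.

## 5. Limits of Pilot Lookahead

The memory condition in Proposition 1(a) is necessary.

**Proposition 5.** *If $\sum_k\sqrt k\,v_k=\infty$, then $\mathcal G(K)=\infty$ for every $K$.*

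For $v_k\asymp k^{-\alpha}$ the threshold is $\alpha=3/2$. When $1<\alpha\le3/2$, the ratios $r_\Delta$ remain between two fixed constants, yet they cannot be estimated unbiasedly with bounded cost and variance.

The exponent in Proposition 1(b) is also optimal.

**Proposition 6.** *For every profile and every $K\ge1$, we have $\mathcal G(K)\ge c\,v_L^2/K$, where $L=\lceil\log_a(32K)\rceil$.*

For $v_k\asymp\theta^k$ this gives $\mathcal G(K)\ge cK^{-1-\gamma}$. If $v_k^{1/k}\to1$, it shows that $o(1/K)$ cannot be replaced by $O(K^{-1-\epsilon})$ for any $\epsilon>0$.

## 6. Application

Consider detection over a channel with intersymbol interference,
$$y_s=\sum_{j=0}^s c_jx_{s-j}+e_s .$$
The symbols are independent and uniform on a finite subset of the real line. The noise variables are independent with a common Lipschitz log-density, such as Laplace, logistic or Student noise. Then (1) holds for every observation sequence, with $v_k$ a constant multiple of $\sum_{j\ge k}|c_j|$.

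Proposition 1(a) applies whenever $\sum_jj^{3/2}|c_j|<\infty$, and part (b) applies to every stable ARMA channel. For binary symbols and $c_j=2^{-j}$, the relative excess variance is $O(K^{-3}\log^5K)$ at all depths. With Gaussian noise, the profile acquires a factor depending on $\max_s|y_s|$.

These statements concern rates. The scheme needs a known profile and positive factors. Its constants are large, because $\ell$ grows with $\beta$ and blocks are drawn by plain rejection, and we have not tested it numerically.

## Appendix

**Proof of Proposition 1.** We use Propositions 3 and 4, which are proved independently below. Take $K$ and $M$ large, and put
$$\delta_M=E[\bar\tau^{1/2};\bar\tau>M].$$
Then $\delta_M\to0$.

Suppose $\Delta>M$. We have $EX^+=E[Y_\Delta;\tau>M]$ and $E(X^+)^2\le y_*^2\delta_M$, and one copy costs at most $\delta_M$.

The coin has probability $p=E[Y_M;\tau>M]/y_*\le\delta_M$, so Huber's theorem applies for large $M$. Hence
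$$0\le X^-\le c_0,\qquad EX^-=E[Y_M;\tau>M],\qquad E(X^-)^2\le c_0y_*\delta_M .$$
Since $Y_M=Y_\Delta$ on $\{\tau\le M\}$, we get $EX^+-EX^-=r_\Delta-r_M$.

We check below that $EX^0=r_{M\wedge\Delta}$ and $X^0\ge2c_0$. It follows, for every $\Delta$, that
$$E\widehat H=r_\Delta\in[e^{-\beta},e^\beta],\qquad\widehat H\ge c_0,\qquad\operatorname{var}\widehat H\le\operatorname{var}X^0+C\delta_M/K.\tag{4}$$

(a) Use enumeration with $M=\lfloor\log_aK\rfloor$. The table costs at most $4K$ evaluations, and $X^0\ge e^{-\beta}$ is exact. The table contains every value needed for $Y_M$, so the subtraction costs nothing. The total cost is at most $CK$, and the variance in (4) is $o(1/K)$.

(b) Here $\delta_M\le Ce^{-cM}$. Take $M$ to be a large constant multiple of $\log K$, rounded up, so that $\delta_M\le K^{-\gamma}$. Use truncated memory with $L=\lfloor\log_a(K/M)\rfloor$. The tables cost at most $2Ma^L\le2K$. Also $v_L\le C(M/K)^{\gamma/2}$, so $\eta\le1$ for large $K$.

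By (1), both functions $\omega$ lie in $[e^{-\eta},e^\eta]$. Furthermore,
$$E\,\omega^{\mathbf x}(z)=\frac{H_n(\mathbf x)}{\widetilde H(\mathbf x)},\qquad E\,\frac1{\omega^{\mathbf o}(z')}=\frac{\widetilde H(\mathbf o)}{H_n(\mathbf o)} .$$
So (3) has mean $r_n$ and lies within a factor $e^{4\eta}$ of it. In particular, it is at least $2c_0$ and has variance at most $C\eta^2$. Therefore
$$\operatorname{var}X^0\le CM^3v_L^2/K\le CM^{3+\gamma}K^{-1-\gamma}.$$
The rejection step accepts with probability at least $e^{-2}$, so one copy of (3) costs at most $CM$. By Wald's identity, one copy of $X^-$ costs at most $CE\bar\tau<\infty$. The total cost is again at most $CK$.

In both parts, replacing $K$ by $\lfloor K/C\rfloor$ completes the proof. ∎

**Proof of Proposition 2.** Condition on $(\mathbf x_{t-1},w)$. In each comparison, the second variable is the conditional mean of the first. The difference of variances is thus an expected conditional variance.

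Put $e_i=\widehat u_i/u_i$ and $p_i=u_i/\sum_ku_k$. The $e_i$ are independent, with mean one and variance at most $g$. The conditional variance of $w\sum_i\widehat u_ih_i$ is therefore at most
$$g(w^{\rm ex})^2\sum_ip_i^2h_i^2\le g(w^{\rm ex})^2\sum_ip_ih_i^2 .$$
This proves the first two bounds.

The conditional second moment of $w^{\rm tr}$ is $(w^{\rm ex})^2\sum_{i,k}p_ip_kE(e_k/e_i)$. For $k\ne i$,
$$E(e_k/e_i)=E(1/e_i)=1+E\{(e_i-1)^2/e_i\}\le1+g/c,$$
which gives the third. ∎

**Proof of Proposition 3.** By (1), for $b\le u$ and $b\le s$ respectively,
$$e^{-v_{u-b}}\le\psi_u^{[b]}/\psi_u\le e^{v_{u-b}},\qquad e^{-\bar v_{s-b}}\le\Phi^{[b]}/\Phi\le e^{\bar v_{s-b}}.\tag{5}$$
In particular, $e^{-2\beta}B\le\Phi\le B$. The acceptance ratio in the proposal step lies in $[e^{-2\ell v_0},1]$.

*Step 1: a move preserves exactness.* Suppose $z_{1:s}\sim\nu_s$. The proposal law does not depend on $z_{1:s}$, and $\Phi^{[s]}/B$ is constant. So $(z_{1:s'},V_1,\dots,V_s,V)$ has density proportional to
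$$\mathbf 1\{\Phi<V<\Phi+B\}\prod_{u\le s}\mathbf 1\{0<V_u\le\psi_u\}.\tag{6}$$
On $\{V>B\}$, the variable $V$ ranges over an interval of length $\Phi$. Integrating (6) shows that, given acceptance, $z_{1:s'}\sim\nu_{s'}$.

Now fix $b\ge1$ and consider the event that $V\le B$ and $b$ is the largest admissible index. For $b'\ge b$, admissibility of $b'$ involves only factors with at least the first $b'$ symbols replaced by $o$. The event is thus determined by
$$(z_{b+1:s'},V_{b+1},\dots,V_s,V).$$
By (5), it implies $\Phi<V<\Phi+B$ and $V_u\le\psi_u$ for $b<u\le s$, whatever $z_{1:b}$ may be. On this event, (6) therefore equals $\prod_{u\le b}\mathbf 1\{0<V_u\le\psi_u\}$ times a function of the displayed variables. Hence, given a retreat to $b$, we have $z_{1:b}\sim\nu_b$. The case $b=0$ is trivial.

Let $s_j$ be the length after $j$ moves. By induction, the path given $s_1,\dots,s_j$ has law $\nu_{s_j}$. This proves (i) once termination is shown.

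*Step 2: bounds for one move.* If $W_0>1-e^{-2\beta}$, then $V>B$ and the block is accepted. On rejection, $V\ge(1+W_0)\Phi$, so (5) gives $\rho\le D_0$. Similarly, $\rho_u\le R_{s-u+1}$. Thus $s-D$ is admissible whenever it is positive. In all cases,
$$s_j\ge\min(n,s_{j-1}+\xi_j).\tag{7}$$
The proposal takes at most $\ell(G+1)$ evaluations and the test at most $\ell$. The retreat takes at most $\ell D_0+\sum_{i\le D}(1+R_i)$. So a move uses at most $\Gamma$ evaluations.

*Step 3: drift and moments.* For $k,d\ge1$,
$$P(R_1>k)\le2v_k,\qquad P(D_0>d)\le e^{2\bar v_d}-1\le2e^{2\beta}\bar v_d.\tag{8}$$
Call $d\ge0$ a cut if $R_i\le d-i+1$ for all $1\le i\le d$. Given a cut at $d$, later cuts are determined by $R_{d+1},R_{d+2},\dots$ through the same rule. The cuts thus form a renewal process with renewal probabilities
$$m_d=\exp\Big(-2\sum_{k=1}^dv_k\Big)\ge e^{-2\beta}.$$
Let $T_1,T_2,\dots$ be its gaps, and put $F(y)=\sum_{d\ge1}(m_{d-1}-m_d)y^d$. The coefficients of $F$ lie in $[0,2v_d]$, and $F(1)=1-e^{-2\beta}<1$. The renewal equation gives
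$$\sum_{d\ge0}P(T_1>d)y^d=\frac1{(1-y)\sum_dm_dy^d}=\sum_{j\ge0}F(y)^j.\tag{9}$$
Hence $ET_1=e^{2\beta}$. By subadditivity of the square root,
$$\sum_d\sqrt d\,P(T_1>d)\le2\Big(\sum_d\sqrt d\,v_d\Big)\sum_{j\ge1}jF(1)^{j-1}<\infty .$$

The variable $D$ is the first cut at or after $D_0$. So $D\le T_1+\dots+T_{D_0}$, where $D_0$ is independent of the gaps. By (8),
$$E\xi\ge\ell e^{-2\beta}-e^{2\beta}\Big(1+2e^{2\beta}\sum_k\min(k,\ell)v_k\Big).$$
The sum is $o(\ell)$ by dominated convergence, so $E\xi\ge1$ for large $\ell$.

The bounds above show that $R_1,D_0,T_1$ have finite moments of order $3/2$. So does $D$, by Minkowski's inequality conditional on $D_0$. A stopped sum of i.i.d. variables has a finite moment of order $q\ge1$ if the summands and the stopping time do (Gut, 2009, Theorem 1.5.2). Since $D$ is a stopping time for $\sigma(W_0,\dots,W_i)$, both $\xi$ and $\Gamma$ have finite moments of order $3/2$.

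If $v_k=O(\theta^k)$, then $F(y)<1$ for some $y>1$, so (8) and (9) give exponential tails for $R_1,D_0,T_1$. For any random index $N$ and nonnegative i.i.d. summands with mean $\mu>0$,
$$P\Big(\sum_{i\le N}X_i>2\mu k\Big)\le P(N>k)+P\Big(\sum_{i\le k}X_i>2\mu k\Big).$$
Chernoff's bound then gives exponential tails for $D$, $\xi$ and $\Gamma$.

*Step 4: conclusion.* Positive drift makes $j^*$ finite. By (7), $s_j\ge\min(n,S_j)$ until the run ends, so it ends by move $j^*$. This completes (i).

From move $J_d$ until the end of the run, the length is at least $d$. The first $d$ symbols are therefore final after move $J_d$, or at the end of the run if that comes first. Finding them takes at most $\tau_d$ evaluations. Also,
$$\tau_d\ge\ell J_d\ge S_{J_d}\ge d.$$
If $\tau_d\le n$, none of the first $J_d$ blocks is shortened by the horizon, so these moves coincide for $n$ and $\Delta$. This proves (ii).

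Let $\Lambda$ be the last $j\ge1$ for which $S_j<j/2$ or $\Gamma_1+\dots+\Gamma_j>2jE\Gamma$, with $\Lambda=0$ if there is none. Then $J_d\le\Lambda+2d+1$, and so $\tau_d\le2E\Gamma\,(\Lambda+2d+1)$.

By Baum and Katz (1965, Theorem 3), the averages $\bar X_j$ of i.i.d. variables with a finite moment of order $3/2$ satisfy
$$\sum_kk^{-1/2}P\Big(\sup_{j\ge k}|\bar X_j-EX_1|>\epsilon\Big)<\infty\quad\text{for every }\epsilon>0 .$$
Applied to $\xi$ and $\Gamma$, this gives $E\Lambda^{1/2}<\infty$. In the geometric case, Chernoff's bound and a union bound give $\Lambda$ an exponential tail. ∎

**Proof of Proposition 4.** By (1), $1\le Q_d/Q_{d-1}\le e^{2v_d}$ and $Q_d\le e^\beta$. Hence $0\le Q_d-Q_{d-1}\le2e^\beta v_d$, which bounds $Y_n$.

Averaging over $I$ gives a telescoping sum. Since $Q_0=e^{-\beta}$ and $Q_d$ tends to the product in (2), we obtain $EY_n=r_n$.

To compute $Y_n$, we need the first $I\wedge n$ symbols and $2(I\wedge n)$ more evaluations. By Proposition 3 the total is at most $\tau$. If $\tau\le n<\Delta$, then $I\le\tau_I\le n$, and Proposition 3(ii) gives $Y_n=Y_\Delta$.

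Finally, take $\bar\tau=C(I+\Lambda)$. We have $EI^{1/2}=\beta^{-1}\sum_k\sqrt k\,v_k<\infty$, and $I$ has an exponential moment in the geometric case. ∎

**Proof of Proposition 5.** Suppose that $\mathcal G$ is finite at some budget. Averaging independent runs gives a scheme with relative variance at most $10^{-4}$ and cost at most some $K<\infty$.

*Step 1: a family of systems.* Put
$$n_j=2^j,\qquad\lambda_j=\min\big(n_jv_{2n_j}/2,\ n_j^{-1/2}\big).$$
Since $v$ is monotone, the hypothesis implies $\sum_jn_j^{1/2}\lambda_j=\infty$. Define $\kappa>0$ by
$$\frac{e^{v_0/2}}{e^{v_0/2}+a-1}=\frac1a+4\kappa .$$
Take $t=0$ and call two of the symbols $+$ and $-$. Let $j$ range over $j_0,\dots,J$, with $j_0$ chosen below, and put $\Delta=2n_J$. For $\sigma\in\mathcal A^\Delta$, let $A_j$ be the set of paths $z$ that agree with $\sigma$ in at least $(1/a+2\kappa)n_j$ of the first $n_j$ positions.

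For $\varepsilon_j\in\{-1,0,1\}$ and $1\le s\le\Delta$, define
$$\log\varphi_s(x_0,z_{1:s})=\frac{v_0}2\mathbf 1\{z_s=\sigma_s\}+\sum_j\frac{\varepsilon_j\lambda_j}{n_j}\mathbf 1\{n_j<s\le2n_j,\ x_0=+,\ z\in A_j\}.$$
All other factors equal one. For each $s$, at most one term of the sum is present, and its oscillation is at most $v_s/2$. Thus (1) holds. Moreover,
$$r(\varepsilon):=\frac{H_\Delta(+)}{H_\Delta(-)}=E\exp\Big(\sum_j\varepsilon_j\lambda_j\mathbf 1\{Z\in A_j\}\Big),$$
where the $Z_s$ are independent and $P(Z_s=\sigma_s)=1/a+4\kappa$.

For large $j_0$, Hoeffding's inequality gives $P(Z\in A_j)\ge1/2$. If the $\varepsilon_j$ are independent uniform signs, it follows that
$$E[\varepsilon_jr(\varepsilon)]\ge P(Z\in A_j)\sinh\lambda_j\ge\lambda_j/2.\tag{10}$$

*Step 2: the signs are expensive to find.* Say that an evaluation *hits $j$* if it has $n_j<s\le2n_j$ and $z\in A_j$. Only such evaluations depend on $\varepsilon_j$.

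Fix $\varepsilon$, the history and the internal randomness, and let $\sigma$ be uniform. Each evaluation has at most four possible answers. So the first $k$ evaluations belong to a list of at most $4^k$ possibilities that does not depend on $\sigma$. By Hoeffding's inequality, a fixed $z$ lies in $A_j$ with probability at most $e^{-8\kappa^2n_j}$.

Take $k=\lfloor\kappa^2n_j\rfloor$ and average over the internal randomness. If $N$ is the number of evaluations, then
$$P(\text{hit }j)\le P(N>\kappa^2n_j)+e^{-6\kappa^2n_j}.$$
Consequently,
$$\sum_jn_jP(\text{hit }j)\le C_1:=2K/\kappa^2+\sum_{j\ge0}n_je^{-6\kappa^2n_j}.\tag{11}$$
Enlarge $j_0$ so that $n_{j_0}\ge8C_1$. By (11) and Markov's inequality, each of the following fails for at most a quarter of all $\sigma$:

- For $\varepsilon=0$, the run on history $-$ makes any hit with probability at most $1/2$.
- For uniform signs, $\sum_jn_j(p_j^++p_j^-)\le8C_1$, where $p_j^\pm$ is the probability that the run on history $\pm$ hits $j$.

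Fix a $\sigma$ satisfying both.

*Step 3: removing the unknown multiple.* Let $\mu(\varepsilon)$ be the mean output on history $-$, and put $\mu_0=\mu(0)$. With common internal randomness, the outputs under $0$ and $\varepsilon$ agree with probability at least $1/2$. By Chebyshev's inequality, each is within $5\%$ of its mean with probability at least $0.96$. Hence
$$19/21\le\mu(\varepsilon)/\mu_0\le21/19\quad\text{for every }\varepsilon .$$
It follows that $E[(1-\widehat H_-/\mu_0)^2\mid\varepsilon]\le1/64$.

Draw an integer $G'\ge0$ independently with $P(G'\ge k)=2^{-k}$. From one run on $+$ and $G'$ runs on $-$, all with independent internal randomness, form
$$X=\frac{\widehat H_+}{\mu_0}\sum_{k=0}^{G'}2^k\prod_{i=1}^k\Big(1-\frac{\widehat H_-^{(i)}}{\mu_0}\Big).$$
Given $\varepsilon$, the $k$th summand, including the indicator of $\{G'\ge k\}$, has $L^2$ norm at most $2^{k/2}8^{-k}$. Its mean is $(1-\mu(\varepsilon)/\mu_0)^k$. Thus $E(X\mid\varepsilon)=r(\varepsilon)$. Since $r(\varepsilon)\le\exp(\sum_j2^{-j/2})$, we also have $EX^2\le C_2$ for an absolute constant $C_2$.

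*Step 4: orthogonality.* Let the signs be uniform, and let $\mathcal D_j$ be the event that the computation of $X$ hits $j$. As $EG'=1$, we have $P(\mathcal D_j)\le p_j^++p_j^-$.

Changing $\varepsilon_j$ does not alter the computation before its first hit of $j$. It therefore affects neither the occurrence of $\mathcal D_j$ nor the value of $X$ off $\mathcal D_j$. Hence
$$E[X\varepsilon_j]=E[X\varepsilon_j\mathbf 1_{\mathcal D_j}].$$
The variables $\varepsilon_j\mathbf 1_{\mathcal D_j}$ are orthogonal. Indeed, the event that both $i$ and $j$ are hit, with $i$ first, does not depend on $\varepsilon_j$, so it contributes zero to their inner product. The same holds with $i$ and $j$ exchanged, and no evaluation hits both.

By (10) and the Cauchy–Schwarz inequality,
$$\frac12\sum_{j=j_0}^Jn_j^{1/2}\lambda_j\le E\Big[X\sum_jn_j^{1/2}\varepsilon_j\mathbf 1_{\mathcal D_j}\Big]\le(8C_1C_2)^{1/2}.$$
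Neither $j_0$ nor the right side depends on $J$. Letting $J\to\infty$ gives a contradiction. ∎

**Proof of Proposition 6.** We may assume $v_L>0$. Take $t=0$, $\Delta=L$ and $\zeta=\tanh(v_L/2)$. Let all factors equal one except
$$\varphi_L(x_0,z)=1+\zeta\varepsilon_z\mathbf 1\{x_0=+\},$$
where the $\varepsilon_z$, $z\in\mathcal A^L$, are independent uniform signs. Then (1) holds, and
$$r:=H_L(+)/H_L(-)=1+\zeta a^{-L}\sum_z\varepsilon_z\le2 .$$

Run a scheme of cost at most $K$ and relative variance at most $g$ on both histories. Put $\widehat r=\widehat H_+/\widehat H_-$, with $\widehat r=0$ if the denominator vanishes.

With probability at least $1/2$, the two runs make at most $4K$ evaluations. In that case $n\ge a^L/2\ge16$ signs are unseen, and they remain independent and uniform given the two runs. Every atom of their sum has probability at most $n^{-1/2}$. An interval of length $\sqrt n/2$ therefore has probability at most $1/4+n^{-1/2}\le1/2$. It follows that
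$$P\big(|\widehat r-r|>\zeta a^{-L/2}/6\big)\ge1/4 .$$

Suppose $g\le1/64$. By Chebyshev's inequality, both outputs have relative error at most $4\sqrt g$ with probability at least $7/8$, and then $|\widehat r-r|\le32\sqrt g$. The two events intersect, so $g\ge\zeta^2a^{-L}/192^2$. This also holds trivially when $g>1/64$. Since $a^L<32aK$ and $\zeta\ge cv_L$, the result follows. ∎
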